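\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}{\operatorname{av}}
\allowdisplaybreaks

\title{Douglas--Rachford Splitting Can Fail at Every Step Size in Generalized DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The unified Douglas--Rachford algorithm for minimizing $f+g-h$ is known to converge when $f$ and $g$ are $\rho$-strongly convex, $\nabla h$ is $L$-Lipschitz, $2\rho>L$, and a stationary point exists. We show that a small step size cannot replace this inequality. Whenever $0\le 2\rho<L$, there is one semialgebraic program on $\R^4$, with a strongly convex objective, on which the iterates stay bounded and bounded away from the only stationary point. This happens from every starting point outside a cubic hypersurface, for all step sizes in a compact subset of $(0,\infty)$ and all relaxation parameters in a compact subset of $(0,1]$, even if they are chosen adaptively. ADMM with sufficiently large, bounded penalties behaves in the same way. The same program defeats, from almost every starting point, every proximal splitting method with constant coefficients and finite memory that has the correct fixed points, solves two one-dimensional convex problems, and has an almost everywhere nonsingular iteration map. This covers both algorithms of Yao, Jolaoso, Shehu and Yao for all admissible constant parameters.
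\end{abstract}

\section{Introduction}\label{Sec:Intro}
\noindent
This paper concerns the generalized DC program
\begin{equation}\label{dc1}
\min_{x\in H}\{p(x)=f(x)+g(x)-h(x)\}
\end{equation}
on a real Hilbert space $H$. Here $f$ and $g$ are proper, lower semicontinuous and $\rho$-strongly convex, where $\rho=0$ means convex, and $h$ is convex with an $L$-Lipschitz gradient. In learning problems $f$ is typically a loss or a constraint, and $g-h$ is a regularizer. Both $f$ and $g$ may be nonsmooth.\\

\noindent
Chuang, He and Zhang \cite{Chuang} proposed the unified Douglas--Rachford algorithm
\begin{equation}\label{dc2}
\left\{\begin{array}{l}
y_n=\prox_{\beta f}(x_n),\\
z_n=\prox_{\beta g}\big(2y_n-x_n+\beta\nabla h(y_n)\big),\\
x_{n+1}=x_n+\kappa_n(z_n-y_n)=:D_{\beta,\kappa_n}(x_n).
\end{array}\right.
\end{equation}
It is the Davis--Yin scheme \cite{Davis} with a concave smooth term. Yao, Jolaoso, Shehu and Yao \cite{Yao} added a memory vector in two ways:
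\begin{align}
u_n&=\tfrac{x_n+\theta v_n}{1+\theta}, & x_{n+1}&=D_{\beta,\kappa_n}(u_n), & v_{n+1}&=\tfrac{x_{n+1}+\theta v_n}{1+\theta};\label{dc3}\\
u_n&=x_n+\alpha_n(v_n-x_n), & x_{n+1}&=D_{\beta,\kappa_n}(u_n), & v_{n+1}&=v_n+\alpha_n(x_n-v_n).\label{dc4}
\end{align}
Versions with deviations and with inertia appear in \cite{Hu,Dixit}. The convergence analyses in this line of work rest on the inequality $2\rho>L$, which makes $p$ strongly convex. Adding $\frac{c}{2}\|\cdot\|^2$ to $f$ and $g$ and $c\|\cdot\|^2$ to $h$ does not produce the inequality, since it leaves $L-2\rho$ unchanged.\\

\noindent
The usual remedy for nonconvexity is a small step size or, for ADMM, a large penalty. It works when $f$ has a Lipschitz gradient \cite{LiPong,Themelis,Bian,Dao}; see \cite{Atenas} for a recent account of this restriction. For two nonsmooth terms, Yurtsever, Mangalick and Sra \cite{Yurtsever} obtain guarantees with a step size that tends to zero as the number of iterations grows. Zhang and Luo \cite{ZhangLuo} keep all parameters constant by adding an averaged sequence, but use polyhedral constraints. This leaves a basic question.
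\begin{quote}
Given a well-posed instance of \eqref{dc1}, does \eqref{dc2} converge once $\beta$ is small enough for that instance? If not, does some variant with more memory and suitably tuned constant parameters converge?
\end{quote}

\noindent
The negative results we know do not decide this question. Wang, Yin and Zeng \cite{Wang} exhibit ADMM cycles for all large penalties, but their objective has a concave kink and their starting point depends on the penalty. The cycles in \cite[Appendix C]{Fixed} use a nonconvex constraint and also start from points that depend on the penalty. It is left open there whether each fixed starting point has its own penalty threshold. The example of Chen, He, Ye and Yuan \cite{Chen} concerns three-block ADMM, which already fails on convex problems.\\

\noindent
\textbf{Contribution.}
For any $0\le2\rho<L$ we construct a single semialgebraic instance of \eqref{dc1} on $\R^4$. In it $g$ is finite, $h$ is quadratic, and $p$ is strongly convex. We prove the following.
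\begin{itemize}
\item From every starting point outside a fixed cubic hypersurface, the iterates of \eqref{dc2} stay away from the solution and the residual $\|z_n-y_n\|$ stays away from zero. The step sizes and relaxation parameters may vary arbitrarily in compact subsets of $(0,\infty)$ and $(0,1]$. The same holds for ADMM with sufficiently large, bounded penalties (Theorem \ref{thm1} and Corollary \ref{cor1}).
\item Memory does not help. Consider any method with constant coefficients, finitely many stored vectors and finitely many proximal steps per iteration. If it has the correct fixed points and solves two one-dimensional convex problems, then almost every orbit leaves a fixed neighborhood of the solution set. If its iteration map is also almost everywhere nonsingular, it fails from almost every starting point (Theorem \ref{thm2}). This includes \eqref{dc3} and \eqref{dc4} with any admissible constant parameters (Corollary \ref{cor2}).
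\item For $\rho=0$ and $\kappa_n=1$, the long-run mean square error of \eqref{dc2} on this instance, from outside the hypersurface, has exact order $\beta^2$ as $\beta\to0$ (Theorem \ref{thm3}).
\end{itemize}
We also show that \eqref{dc2} with under-relaxation fails at every step size on a concave quadratic program with one strictly feasible $3\times3$ semidefinite constraint (Theorem \ref{thm4}).\\

\noindent
Our construction starts from a known fact of second-order theory: at a minimizer with quadratic growth, the Lagrangian can have negative curvature for every multiplier; see Anitescu \cite{Anitescu}. We realize this with convex $f,g,h$ and a rotational symmetry. The main new tool is an exact identity. Each step of \eqref{dc2} with $\kappa_n\le1$ multiplies a cubic ``angular momentum'' by a positive factor, and this factor exceeds one near the solution. We also use the average Lyapunov function argument of Hutson \cite{Hutson} and the stable manifold argument familiar from saddle point avoidance \cite{Lee}. Our description of a general method by its coefficients is in the spirit of Ryu \cite{Ryu}.\\

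\noindent
\textbf{Organization.}
Section \ref{Sec:Prelims} rewrites the algorithms in primal--dual form and collects two tools. Section \ref{Sec:Main} gives the example and proves the two main theorems. Section \ref{Sec:Appl} contains three applications, and Section \ref{Sec:Final} discusses what remains open.

\section{Preliminaries}\label{Sec:Prelims}
\noindent
A point $x$ is \emph{stationary} for \eqref{dc1} if $\nabla h(x)\in\partial f(x)+\partial g(x)$, and $\Omega$ is the set of such points. We write $\iota_C$ for the indicator function of $C$. Null sets refer to Lebesgue measure. We identify $\R^2$ with $\CC$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and write $\DD$ for the open unit disc.\\

\noindent
We use a special class of programs \eqref{dc1}, whose name is taken from \cite{Rock}.

\begin{dfn}\label{def:link}
A linkage problem consists of a closed subspace $U\subset H$, with orthogonal projections $P$ and $P^\perp=I-P$, and a function $\varphi$ such that $\varphi+\frac32\|P\cdot\|^2$ is proper, lower semicontinuous and convex. We put $\partial\varphi=\partial(\varphi+\frac32\|P\cdot\|^2)-3P$. A stationary pair is a pair $(x,\lambda)\in U\times U^\perp$ with $\lambda\in\partial\varphi(x)$.
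\end{dfn}

\noindent
For each $\rho\ge0$, a linkage problem gives the instance
\begin{equation}\label{split}
f=\iota_U+\tfrac\rho2\|\cdot\|^2,\quad
g=\varphi+\tfrac32\|P\cdot\|^2+\tfrac\rho2\|\cdot\|^2,\quad
h=\tfrac32\|P\cdot\|^2+\rho\|\cdot\|^2
\end{equation}
of \eqref{dc1}, with $p=\iota_U+\varphi$ and $L=2\rho+3$. Its stationary points are the first entries of the stationary pairs. Multiplying $f,g,h$ by $c>0$ multiplies $\rho$ and $L$ by $c$, and has the same effect on the algorithms as replacing $\beta$ by $c\beta$. Hence \eqref{split} accounts for all pairs with $0\le2\rho<L$.\\

\noindent
Let $0<\gamma<1/3$, $\eta>0$ and $\Gamma=\gamma P+\eta P^\perp$. The \emph{proximal step} $(I+\Gamma\partial\varphi)^{-1}(r)$ is the minimizer of the strongly convex function
\[
\varphi+\tfrac1{2\gamma}\|P(\cdot-r)\|^2+\tfrac1{2\eta}\|P^\perp(\cdot-r)\|^2 .
\]
It is Lipschitz continuous in $r$.

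\begin{algorithm}[H]
\caption{Primal--Dual Form of the Douglas--Rachford Algorithm}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Take $s_0\in U$ and $\mu_0\in U^\perp$.
\State {\bf Iteration Step:} For $n\ge0$, with $\Gamma_n=\gamma_nP+\eta_nP^\perp$, put
\[
\left\{\begin{array}{l}
z_n=(I+\Gamma_n\partial\varphi)^{-1}(s_n+\eta_n\mu_n),\\
\sigma_n=Pz_n,\quad t_n=P^\perp z_n,\quad \lambda_n=\mu_n-t_n/\eta_n,\\
s_{n+1}=s_n+\omega_n(\sigma_n-s_n),\\
\mu_{n+1}=\mu_n+\omega_n(\lambda_n-\mu_n).
\end{array}\right.
\]
\end{algorithmic}
\end{algorithm}

\noindent
When the step size in \eqref{dc2} varies, we use the standard rescaling that preserves the current point and subgradient of $f$ \cite{Davis,Lorenz}:
\begin{equation}\label{vary}
\tilde x=D_{\beta_n,\kappa_n}(x_n),\quad y_{n+1}=\prox_{\beta_nf}(\tilde x),\quad
x_{n+1}=y_{n+1}+\tfrac{\beta_{n+1}}{\beta_n}(\tilde x-y_{n+1}).
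\end{equation}
For constant $\beta_n$ this is \eqref{dc2}.

\begin{lem}\label{lem:form}
\begin{itemize}
\item[(i)] Iteration \eqref{vary} applied to \eqref{split} is Algorithm \ref{alg}, with $y_n=s_n$, $x_n=(1+\rho\beta_n)s_n-\beta_n\mu_n$ and
\[
\gamma_n=\frac{\beta_n}{1+(3+\rho)\beta_n},\qquad \eta_n=\frac{\beta_n}{1+\rho\beta_n},\qquad \omega_n=\frac{\kappa_n}{1+\rho\beta_n}.
\]
\item[(ii)] ADMM for $\min\{\varphi(z)+\iota_U(s):z=s\}$ with penalties $1/\gamma_n>3$, started at $(s_0,\mu_0)\in U\times U^\perp$, is Algorithm \ref{alg} with $\eta_n=\gamma_n$ and $\omega_n=1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We drop the index $n$. Since $\prox_{\beta f}=P/(1+\rho\beta)$, we have $y=s$. The optimality condition for $z$ is
\[
z+\beta(v+3Pz+\rho z)=(1+(3+\rho)\beta)s+\beta\mu,\qquad v\in\partial\varphi(z).
\]
Divide its $U$-component by $1+(3+\rho)\beta$ and its $U^\perp$-component by $1+\rho\beta$. This gives $z+\Gamma v=s+\eta\mu$. Moreover $x+\kappa(z-y)=(1+\rho\beta)s^+-\beta\mu^+$, and \eqref{vary} replaces $\beta$ in this expression by the next step size.

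(ii) Minimize $\varphi(z)+\iota_U(s)-\langle\mu,z-s\rangle+\frac1{2\gamma}\|z-s\|^2$ first in $z$ and then in $s$. This gives the stated $z$ and $s^+=Pz$. The multiplier update is $\mu^+=\mu-(z-s^+)/\gamma=\lambda$.
\end{proof}

\noindent
Define the \emph{angular momentum} $J:\CC^2\to\R$ by
\[
J(s,\mu)=\im(\mu\bar s^{\,2}).
\]

\begin{lem}\label{lem:id}
Let $\sigma,u\in\CC$ with $|u|=1$, and let $A,B,k,c\in\R$. If $s=A\sigma-Bu\bar\sigma$ and $\mu=ku+c\sigma^2$, then
\[
J(s,\mu)=\big[k(A^2-B^2)+2cB\langle\sigma,s\rangle\big]\,J(\sigma,u).
\]
\end{lem}

\begin{proof}
Both sides are unchanged when $(\sigma,u)$ is replaced by $(e^{i\phi}\sigma,e^{2i\phi}u)$, so let $u=1$. With $\sigma=\sigma_1+i\sigma_2$ we have $s=(A-B)\sigma_1+i(A+B)\sigma_2$. Hence $\im\bar s^{\,2}=(A^2-B^2)\im\bar\sigma^2$ and $\im(\sigma\bar s)=B\im\bar\sigma^2$. Finally $\im\big((\sigma\bar s)^2\big)=2\langle\sigma,s\rangle\im(\sigma\bar s)$.
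\end{proof}

\noindent
The next lemma is a standard part of stable manifold theory. We include the proof because our maps need not be invertible.

\begin{lem}\label{lem:cone}
Let $\Psi$ be a $C^1$ map defined near a fixed point $w\in\R^N$, and let $D\Psi(w)$ have an eigenvalue of modulus greater than one. Then $w$ has a neighborhood such that the points whose forward orbits remain in it form a null set.
\end{lem}

\begin{proof}
Let $M=D\Psi(w)$. Write $\R^N=E^u\oplus E^c$, where the invariant subspace $E^u\neq\{0\}$ belongs to the eigenvalues of modulus greater than one and $E^c$ to the others. Choose norms and numbers $a>a'>1$ with $\|Mx\|\ge a\|x\|$ on $E^u$ and $\|Mx\|\le a'\|x\|$ on $E^c$. Use the maximum of the two norms on $\R^N$. On a small ball around $w$, the map $\Psi-M$ has Lipschitz constant $\varepsilon<(a-a')/2$.

Let $d_n$ be the difference of two orbits in this ball. If $\|d_n^u\|\ge\|d_n^c\|$, then
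\[
\|d_{n+1}^u\|\ge(a-\varepsilon)\|d_n^u\|\ge(a'+\varepsilon)\|d_n^u\|\ge\|d_{n+1}^c\| .
\]
Since $a-\varepsilon>1$ and $d_n$ is bounded, distinct starting points satisfy $\|d_0^u\|<\|d_0^c\|$. So the set in question is a Lipschitz graph over a subset of $E^c$, and is null.
\end{proof}

\begin{asm}\label{ass1}
The triples $(\gamma_n,\eta_n,\omega_n)$ in Algorithm \ref{alg} lie in a compact set $\mathcal P\subset(0,\frac13)\times(0,\infty)\times(0,1]$.
\end{asm}

\noindent
Nothing is assumed about how the triples are chosen. In particular, they may depend on the iterates.

\section{Proposed Example and Its Divergence}\label{Sec:Main}
\noindent
Define
\[
\psi(\lambda)=\frac{(|\lambda|-3/4)_+^3}{1-|\lambda|}\quad(\lambda\in\DD),\qquad \psi(\lambda)=+\infty\quad(\lambda\notin\DD).
\]
This function is convex and lower semicontinuous. On $\DD$ it is $C^2$, and it is real analytic off the circle $|\lambda|=3/4$. We have $\nabla\psi(\lambda)=\chi(\lambda)\lambda$, where $\chi\ge0$ is continuous and vanishes exactly for $|\lambda|\le3/4$. We shall use
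\begin{equation}\label{psi}
\begin{gathered}
\langle\lambda,\nabla\psi(\lambda)\rangle\ge\tfrac34|\nabla\psi(\lambda)|,\qquad
\chi(\lambda)\le\tfrac43|\nabla\psi(\lambda)|,\\
|\nabla\psi(\lambda)|\ge3(|\lambda|-\tfrac34)_+^2 .
\end{gathered}
\end{equation}
The conjugate $\psi^*$ is convex, radial and $1$-Lipschitz, and near the origin it behaves like $\frac34|\cdot|$. Our example is
\begin{equation}\label{ex}
H=\CC^2,\qquad U=\CC\times\{0\},\qquad \varphi(s,t)=\psi^*(t-s^2)-\tfrac12|s|^2 .
\end{equation}
We identify both $U$ and $U^\perp$ with $\CC$. The function $\varphi$ is finite and semialgebraic. It is invariant under complex conjugation and under the \emph{rotations} $(s,t)\mapsto(e^{i\phi}s,e^{2i\phi}t)$.

\begin{lem}\label{lem:ex}
\begin{itemize}
\item[(i)] Example \eqref{ex} is a linkage problem, and $p=\iota_U+\varphi$ is $\frac12$-strongly convex.
\item[(ii)] Its stationary pairs are $(0,\lambda)$ with $|\lambda|\le3/4$. In particular $\Omega=\{0\}$.
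\item[(iii)] The proximal step at $r\in\CC^2$ is $z=(\sigma,\sigma^2+\nabla\psi(\lambda))$, where $(\sigma,\lambda)\in\CC\times\DD$ is the unique solution of
\begin{equation}\label{res}
r=\big(\sigma-\gamma(\sigma+2\lambda\bar\sigma),\ \sigma^2+\nabla\psi(\lambda)+\eta\lambda\big).
\end{equation}
The map $(\sigma,\lambda)\mapsto r$ is a $C^1$ diffeomorphism onto $\CC^2$, and $(\sigma,\lambda)$ is continuous in $(r,\gamma,\eta)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The function
\[
\varphi(s,t)+\tfrac32|s|^2=\sup_{\lambda\in\DD}\big\{|s|^2-\langle\lambda,s^2\rangle+\langle\lambda,t\rangle-\psi(\lambda)\big\}
\]
is a supremum of convex quadratics. Since $\partial\psi^*(0)$ is the closed disc of radius $3/4$, we can write $\psi^*(q)=\frac34|q|+k(|q|)$ with $k$ convex and nondecreasing. Thus $\varphi(s,0)=\frac14|s|^2+k(|s|^2)$.

(ii) We have $\lambda\in\partial\psi^*(q)$ if and only if $\lambda\in\DD$ and $q=\nabla\psi(\lambda)$. The chain rule for a finite convex function composed with a smooth map \cite[Theorem 10.6]{RW} gives
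\begin{equation}\label{sub}
\partial\varphi(s,t)=\{(-s-2\lambda\bar s,\ \lambda):\lambda\in\DD,\ t-s^2=\nabla\psi(\lambda)\}.
\end{equation}
A stationary pair therefore satisfies $s+2\lambda\bar s=0$ and $\nabla\psi(\lambda)=-s^2$. If $s\ne0$, the first equation gives $|\lambda|=1/2$ and the second gives $|\lambda|>3/4$. Hence $s=0$, and the equations reduce to $|\lambda|\le3/4$.

(iii) Formula \eqref{res} and its unique solvability follow from \eqref{sub}. Suppose that $(d\sigma,d\lambda)$ lies in the kernel of the derivative of \eqref{res}. Pair the first component with $d\sigma/\gamma$, pair the second with $d\lambda$, and add. The mixed terms $-2\langle\bar\sigma\,d\lambda,d\sigma\rangle$ and $2\langle\sigma\,d\sigma,d\lambda\rangle$ cancel, and we obtain
\[
0\ge(1/\gamma-3)|d\sigma|^2+\eta|d\lambda|^2 .
\]
So the derivative is invertible, and the implicit function theorem applies.
\end{proof}

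\begin{rem}
For a multiplier $\lambda$, the Lagrangian $-\frac12|s|^2-\langle\lambda,s^2\rangle$ has curvatures $-1\pm2|\lambda|$. Every direction is stabilized by some multiplier, but no multiplier stabilizes all directions. As the multiplier turns to correct the current error, the error turns away from it.
\end{rem}

\subsection{The unified Douglas--Rachford algorithm and ADMM}
\noindent
By \eqref{res}, one step of Algorithm \ref{alg} on \eqref{ex} satisfies
\begin{equation}\label{step}
s=\sigma-\gamma(\sigma+2\lambda\bar\sigma),\qquad
t=\eta(\mu-\lambda)=\sigma^2+\nabla\psi(\lambda),\qquad|\lambda|<1 .
\end{equation}
For $0\le\epsilon\le1$ put $s^\epsilon=\sigma+\epsilon(s-\sigma)$ and $\mu^\epsilon=\lambda+\epsilon(\mu-\lambda)$. The current state corresponds to $\epsilon=1$ and the next state to $\epsilon=1-\omega$.

\begin{lem}\label{lem:gain}
We have $J(s^\epsilon,\mu^\epsilon)=R_\epsilon J(\sigma,\lambda)$, where
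\begin{gather*}
R_\epsilon=\Big(1+\frac{\epsilon\chi(\lambda)}{\eta}\Big)Q_\epsilon+\frac{4\epsilon^2\gamma}{\eta}\langle\sigma,s^\epsilon\rangle>0,\\
Q_\epsilon=(1-\epsilon\gamma)^2-4\epsilon^2\gamma^2|\lambda|^2 .
\end{gather*}
Moreover,
\begin{equation}\label{Q}
1-3\gamma\le Q_1\le1-\gamma,\qquad Q_{1-\omega}-Q_1\ge\omega\gamma .
\end{equation}
\end{lem}

\begin{proof}
Write $\lambda=|\lambda|u$ with $|u|=1$. Apply Lemma \ref{lem:id} with $A=1-\epsilon\gamma$, $B=2\epsilon\gamma|\lambda|$, $k=(1+\epsilon\chi(\lambda)/\eta)|\lambda|$ and $c=\epsilon/\eta$. Since $A-B\ge1-3\gamma>0$, we have $Q_\epsilon>0$ and $\langle\sigma,s^\epsilon\rangle\ge0$. Next, $(1-3\gamma)(1+\gamma)\le Q_1\le(1-\gamma)^2$. Finally,
\[
Q_{1-\omega}-Q_1\ge(1-\gamma+\omega\gamma)^2-(1-\gamma)^2\ge\omega\gamma .\qedhere
\]
\end{proof}

\noindent
Writing $J_n=J(s_n,\mu_n)$, we obtain
\begin{equation}\label{gain}
J_{n+1}=G_nJ_n,\qquad G_n=R_{1-\omega_n}/R_1>0,
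\end{equation}
where $R_\epsilon$ is evaluated at step $n$. The gain $G_n$ is a continuous function of the state and the parameters. It is also defined when $J_n=0$.

\begin{thm}\label{thm1}
Apply Algorithm \ref{alg} to \eqref{ex} under Assumption \ref{ass1}. All generated sequences are bounded, and there is $\delta>0$, depending only on $\mathcal P$, such that the following hold.
\begin{itemize}
\item[(i)] If $J(s_0,\mu_0)=0$, then $s_n\to0$ and $z_n\to0$.
\item[(ii)] If $J(s_0,\mu_0)\ne0$, then for all sufficiently large $n$,
\[
|s_n|\ge\delta,\qquad|\sigma_n|\ge\delta,\qquad|\sigma_n-s_n|\ge\delta .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\underline\gamma$, $\underline\omega$ and $\bar\eta$ be the minima of $\gamma$ and $\omega$ and the maximum of $\eta$ on $\mathcal P$.

\medskip\noindent
\emph{Step 1: an absorbing set.} Since $|\mu_{n+1}|\le(1-\omega_n)|\mu_n|+\omega_n$, the inequality $|\mu_n|\le2$ eventually holds and then persists. It implies $|t_n|\le3\bar\eta$. By \eqref{psi} and \eqref{step}, $\langle\lambda,t-\sigma^2\rangle\ge\frac34|t-\sigma^2|$. Hence $-\langle\lambda,\sigma^2\rangle\ge\frac34|\sigma|^2-2|t|$, and
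\[
\langle s,\sigma\rangle=(1-\gamma)|\sigma|^2-2\gamma\langle\lambda,\sigma^2\rangle\ge(1+\gamma/2)|\sigma|^2-4\gamma|t| .
\]
So either $|\sigma|^2\le16|t|$, or $|\sigma|\le q|s|$ with $q=(1+\underline\gamma/4)^{-1}<1$. With $S=4\sqrt{3\bar\eta}/q$, we get $|\sigma_n|\le q\max\{|s_n|,S\}$ whenever $|\mu_n|\le2$. Therefore
\[
\mathcal K=\{(s,\mu):|s|\le S,\ |\mu|\le2\}
\]
is forward invariant, and every orbit enters it. This proves boundedness.

\medskip\noindent
\emph{Step 2: orbits with $J_0=0$.} We claim that
\begin{equation}\label{claim}
\sigma_n\to0\quad\text{and}\quad\nabla\psi(\lambda_n)\to0 .
\end{equation}
After a rotation, $s_0$ and $\mu_0$ are real. By conjugation symmetry and uniqueness in \eqref{res}, all later quantities are real.

Put $\hat\mu_n=\max\{\mu_n,-3/4\}$. If $\lambda_n\ge-3/4$, then $\nabla\psi(\lambda_n)\ge0$, and \eqref{step} gives $\lambda_n\le\mu_n$. Thus $\lambda_n\le\hat\mu_n$ in every case, and $\hat\mu_n$ is nonincreasing.

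Suppose first that $\lim\hat\mu_n>-3/4$. Then $\mu_n$ converges, so $\lambda_n-\mu_n\to0$ and $\sigma_n^2+\nabla\psi(\lambda_n)\to0$. Both summands are eventually nonnegative, which proves \eqref{claim}.

Suppose next that $\lim\hat\mu_n=-3/4$. Eventually $\lambda_n\le-2/3$, and \eqref{step} gives $|s_n|\ge(1+\underline\gamma/3)|\sigma_n|$. So $s_n$ and $\sigma_n$ tend to zero geometrically. By \eqref{step} again, $|\lambda_n|+|\nabla\psi(\lambda_n)|/\eta_n\le|\mu_n|+|\sigma_n|^2/\eta_n$, and hence
\[
|\mu_{n+1}|\le|\mu_n|+\frac{\omega_n}{\eta_n}\big(|\sigma_n|^2-|\nabla\psi(\lambda_n)|\big).
\]
Summing shows that $\sum_n|\nabla\psi(\lambda_n)|<\infty$. This proves \eqref{claim}, and (i) follows from \eqref{step}.

By \eqref{psi} and \eqref{claim}, $R_\epsilon-Q_\epsilon\to0$ along such an orbit, uniformly in $\epsilon$. Then \eqref{Q} gives $\liminf G_n\ge1+\underline\omega\,\underline\gamma$. Consequently
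\begin{equation}\label{prod}
G_0G_1\cdots G_{N-1}\to\infty\qquad\text{whenever }J_0=0 .
\end{equation}

\medskip\noindent
\emph{Step 3: the hypersurface $J=0$ repels.} The space $X=\mathcal K\times\mathcal P^{\mathbb N}$ of initial states and parameter sequences is compact in the product topology. Each product $G_0\cdots G_{N-1}$ is continuous on $X$. By \eqref{prod}, the open sets $\{G_0\cdots G_{N-1}>2\}$ cover the compact set $\{J_0=0\}$. So those with $N\le N_*$ cover it, for some $N_*$. The complement of their union is compact, so $|J_0|\ge\varepsilon$ on it for some $\varepsilon>0$. Shifting time, we obtain for every orbit in $\mathcal K$:
\begin{equation}\label{double}
|J_n|<\varepsilon\quad\Longrightarrow\quad|J_{n+N}|\ge2|J_n|\ \text{ for some }1\le N\le N_* .
\end{equation}
Also $G_n\ge c$ on $\mathcal K\times\mathcal P$, for some $c\in(0,1]$.

Now let $J_0\ne0$. By \eqref{gain}, $J_n\neq0$ for all $n$. By Step 1 and \eqref{double}, there is a time at which the orbit is in $\mathcal K$ and $|J_n|\ge\varepsilon$. From then on, each time with $|J_n|\ge c\varepsilon$ is followed by another within $N_*$ steps. Indeed, one step suffices if $|J_n|\ge\varepsilon$, and \eqref{double} applies otherwise. Hence $|J_n|\ge c^{N_*+1}\varepsilon$ for all large $n$.

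On $\mathcal K$ we have $|J_n|\le2|s_n|^2$ and $|s_n|\le2|\sigma_n|$. Also, by \eqref{step} and Lemma \ref{lem:gain},
\[
|\sigma_n-s_n|\,|\sigma_n|\ge\big|\im\big((\sigma_n-s_n)\bar\sigma_n\big)\big|=2\gamma_n|J(\sigma_n,\lambda_n)|=2\gamma_n|J_n|/R_1 .
\]
Since $\sigma_n$ and $R_1$ are bounded on $\mathcal K\times\mathcal P$, this proves (ii).
\end{proof}

\begin{cor}\label{cor1}
Let $0\le2\rho<L$. There is a semialgebraic instance of \eqref{dc1} on $\CC^2=\R^4$ with these constants, with $p$ strongly convex and $\Omega=\{0\}$, that has the following property. Let $\{\beta_n\}$ and $\{\kappa_n\}$ lie in compact subsets of $(0,\infty)$ and $(0,1]$, and let $J(x_0)\ne0$. Then the sequences generated by \eqref{vary} are bounded, and
\[
\liminf_{n\to\infty}\ \min\{\|y_n\|,\ \|z_n\|,\ \|z_n-y_n\|\}>0 .
\]
Likewise, ADMM on \eqref{ex}, with penalties in a compact subset of $(3,\infty)$ and $J(s_0,\mu_0)\neq0$, has no stationary cluster point.
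\end{cor}

\begin{proof}
Take a positive multiple of \eqref{split} for the example \eqref{ex}. By Lemma \ref{lem:form}, Assumption \ref{ass1} holds and $J(x_0)$ is a nonzero multiple of $J(s_0,\mu_0)$. Apply Theorem \ref{thm1}.
\end{proof}

\begin{rem}
The indicator function is not the cause of the failure. Replace $\iota_U$ in \eqref{split} by $2|t|$. Then $f,g,h$ are finite and $p\ge\frac14|s|^2+\frac54|t|$, although $p$ is no longer convex. Since $|\lambda|<1$ in \eqref{sub}, stationarity still forces $t=0$, so $\Omega=\{0\}$. If $|\mu_0|\le2$, then $|\mu_n|\le2$ for all $n$, the proximal map of $f$ returns the same points as before, and the orbit is unchanged.
\end{rem}

\subsection{General methods with fixed parameters}
\noindent
On \eqref{split}, the maps $\prox_{\beta f}$, $\nabla h$ and $\prox_{\beta h}$ are linear combinations of $P$ and $P^\perp$. The map $\prox_{\beta g}$ is such a combination followed by a proximal step. So the next definition includes every scheme built from these maps and from linear combinations with constant scalar coefficients.

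\begin{dfn}
A fixed-parameter method for linkage problems has a state $w=(\xi,\tau)\in U^d\times(U^\perp)^{d'}$. One iteration $w\mapsto\Phi(w)$ computes $m\ge1$ proximal steps
\[
z^i=(I+\Gamma_i\partial\varphi)^{-1}(r^i),\qquad\Gamma_i=\gamma_iP+\eta_iP^\perp,\qquad i=1,\dots,m,
\]
with fixed $0<\gamma_i<1/3$ and $\eta_i>0$. The vector $Pr^i$ is a fixed real linear combination of the entries of $\xi$ and of $Pz^1,\dots,Pz^{i-1}$. Each entry of the new $\xi$ is a fixed real linear combination of the entries of $\xi$ and of $Pz^1,\dots,Pz^m$. The vectors $P^\perp r^i$ and the new $\tau$ are formed in the same way from $\tau$ and the $P^\perp z^j$, with their own coefficients.
\end{dfn}

\noindent
The coefficients may be tuned with full knowledge of \eqref{ex}. We test a method on two kinds of problems with $H=\R$:
\begin{align*}
(Q_{b,c}):&\quad U=\R,\quad\varphi(x)=\tfrac b2x^2+cx,\quad b\ge-3;&&\Phi(\xi)=T(b)\xi+c\,q(b),\\
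(Q_\infty):&\quad U=\{0\},\quad\varphi=\iota_{\{0\}};&&\Phi(\tau)=T_\infty\tau .
\end{align*}
These formulas define the matrices $T(b)$ and $T_\infty$ and the vector $q(b)$. Since $1+\gamma_ib>0$, both $T$ and $q$ are rational functions with no pole in $[-3,\infty)$.

\begin{asm}\label{ass2}
There are $e\in\R^d$ and $e'\in\R^{d'}$ with the following properties.
\begin{itemize}
\item[(i)] For every linkage problem and every stationary pair $(x,\lambda)$, the state $(ex,e'\lambda)$ is a fixed point of $\Phi$, and at it $r^i=x+\eta_i\lambda$ for all $i$. We call it a \emph{solution state}.
\item[(ii)] On the problems $(Q_{b,c})$, every fixed point is a solution state.
\item[(iii)] On $(Q_\infty)$, and on $(Q_{b_0,0})$ for at least one $b_0>0$, every orbit converges to a solution state.
\end{itemize}
\end{asm}

\begin{lem}\label{lem:odd}
Under Assumption \ref{ass2}, $T(b)$ has a real eigenvalue greater than one for every $b\in[-3,0)$. It has an eigenvalue of modulus one for only finitely many $b\ge-3$.
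\end{lem}

\begin{proof}
The point $x=1$ is stationary for $(Q_{b,-b})$, so $(I-T(b))e=-b\,q(b)$. Assumption \ref{ass2}(ii) with $c=0$ shows that $I-T(b)$ is invertible for $b\ne0$, and that $\ker(I-T(0))=\R e$. Problem $(Q_{0,1})$ has no stationary point, so $q(0)$ is not in the range of $I-T(0)$. In particular $e\ne0$.

Extend $e$ to a basis $e,e_2,\dots,e_d$. Up to a nonzero constant factor,
\[
\det(I-T(b))=b\,\det\big[q(b),(I-T(b))e_2,\dots,(I-T(b))e_d\big].
\]
At $b=0$ the last $d-1$ columns form a basis of the range of $I-T(0)$, so the determinant on the right is nonzero there. Thus $\det(I-T(b))$ vanishes only at $b=0$, where it changes sign. By Assumption \ref{ass2}(iii), $T(b_0)$ has spectral radius less than one, so $\det(I-T(b_0))>0$. Hence $\det(I-T(b))<0$ for $b<0$, and the characteristic polynomial of $T(b)$ has a root in $(1,\infty)$.

If the real matrix $T(b)$ has an eigenvalue of modulus one, then $\det(I-T(b)\otimes T(b))=0$. This rational function is nonzero at $b_0$, so it has finitely many zeros.
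\end{proof}

\noindent
On the example \eqref{ex}, $\Phi$ is a Lipschitz $C^1$ map of $\CC^d\times\CC^{d'}$, by Lemma \ref{lem:ex}. Its solution states form the disc
\[
\mathcal S=\{w_\lambda=(0,e'\lambda):|\lambda|\le3/4\}.
\]
We call the method \emph{regular} if $\det D\Phi\ne0$ almost everywhere on this example. Lemma \ref{lem:reg} gives two ways to ensure this.

\begin{thm}\label{thm2}
Apply a fixed-parameter method satisfying Assumption \ref{ass2} to \eqref{ex}.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that the states whose forward orbits remain within distance $\delta$ of $\mathcal S$ form a null set.
\item[(ii)] If the method is regular, there is $\delta'>0$ such that, for almost every initial state,
\[
\limsup_{n\to\infty}\ \max_{1\le i\le m}\|z_n^i\|\ge\delta' .
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: linearization.} Assumption \ref{ass2}(i) for $(Q_\infty)$ gives $e'\ne0$ and $T_\infty e'=e'$. By Assumption \ref{ass2}(iii), $T_\infty^n\to e'\ell^{\top}$ for a vector $\ell$ with $\ell^\top e'=1$ and $\ell^\top T_\infty=\ell^\top$. On $\ker\ell^\top$, the spectral radius of $T_\infty$ is less than one. We use the coordinates
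\[
\mu=\ell^\top\tau\in\CC,\qquad\nu=(\xi,\ \tau-e'\mu),
\]
and the norm $|\mu|+\|\nu\|$. Then $\mathcal S=\{\nu=0,\ |\mu|\le3/4\}$. The rotations $\mathcal R_\phi(\xi,\tau)=(e^{i\phi}\xi,e^{2i\phi}\tau)$ are isometries and commute with $\Phi$.

Let $\lambda\in[0,3/4]$. At $w_\lambda$, every proximal step has $\sigma=0$ and multiplier $\lambda$ in \eqref{res}, and $\nabla^2\psi(\lambda)=0$. Its derivative therefore multiplies the real and imaginary parts of $Pr^i$ by $(1+\gamma_ib)^{-1}$, with $b=-1-2\lambda$ and $b=-1+2\lambda$ respectively, and it annihilates $U^\perp$. Consequently
\begin{equation}\label{lin}
D\Phi(w_\lambda)=T(-1-2\lambda)\oplus T(-1+2\lambda)\oplus T_\infty\oplus T_\infty .
\end{equation}
By Lemma \ref{lem:odd} and rotation, Lemma \ref{lem:cone} applies at every point of $\mathcal S$. It remains to deal with orbits that drift along $\mathcal S$.

Let $E$ be the finite set consisting of $0$, $3/4$, and those $a\in[0,3/4]$ for which $T(-1-2a)$ or $T(-1+2a)$ has an eigenvalue of modulus one.

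\medskip\noindent
\emph{Step 2: orbits near a circle.} Fix $a\in E$. We show that, for small $\varepsilon>0$, the initial states whose orbits satisfy
\begin{equation}\label{tube}
\big||\mu_n|-a\big|\le\varepsilon,\qquad\|\nu_n\|\le\varepsilon\qquad(n\ge0)
\end{equation}
form a null set. For $a=0$ this is Lemma \ref{lem:cone}. For $a>0$, define near $w_a$
\[
\Psi(w)=\mathcal R_{-\frac12\arg\mu(\Phi(w))}\,\Phi(w).
\]
This map is $C^1$ and fixes $w_a$. The $\xi$-component of $\Phi(w_a)$ vanishes, so the $\xi$-components of $\Psi$ and $\Phi$ have the same derivative at $w_a$. Thus $D\Psi(w_a)$ is block triangular with diagonal block $T(-1-2a)$, and Lemma \ref{lem:cone} applies to $\Psi$.

Suppose that \eqref{tube} holds and $|\arg\mu_0|\le\varepsilon$. By induction, for $n\ge1$ the $n$-th iterate under $\Psi$ is a rotation of the $n$-th iterate under $\Phi$, and its coordinate $\mu$ is real and positive. So the whole $\Psi$-orbit lies within $3\varepsilon$ of $w_a$, and the initial state belongs to a null set. Finitely many rotations of that set account for all values of $\arg\mu_0$.

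\medskip\noindent
\emph{Step 3: the remaining orbits.} Choose $\varepsilon$ that works in Step 2 for every $a\in E$ and is less than one third of the smallest gap in $E$. Put
\[
Y=\{\lambda\in\CC:|\lambda|\le3/4,\ \operatorname{dist}(|\lambda|,E)\ge\varepsilon\}.
\]
Let $\lambda\in Y$. By \eqref{lin} and rotation, $D\Phi(w_\lambda)=I\oplus M$ in the coordinates $(\mu,\nu)$, where $M$ has no eigenvalue of modulus one. Split $\nu=\nu^u+\nu^s$ into expanding and contracting parts. In adapted norms, $V(\nu)=\|\nu^u\|-\|\nu^s\|$ satisfies $V(M\nu)-V(\nu)\ge2c\|\nu\|$ for some $c>0$.

The map $\Phi$ is $C^1$ and fixes $(\mu,0)$ for all $\mu$ near $\lambda$. Hence $\Phi(\mu,\nu)=(\mu,M\nu)+o(\|\nu\|)$ as $(\mu,\nu)\to w_\lambda$. So there is $\varepsilon_\lambda>0$ such that, within distance $3\varepsilon_\lambda$ of $w_\lambda$, Lemma \ref{lem:cone} applies and
\begin{equation}\label{drift}
|\mu^+-\mu|\le c\|\nu\|\le V(\nu^+)-V(\nu).
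\end{equation}
Cover the compact set $Y$ by finitely many discs $B(\lambda,\varepsilon_\lambda)$.

Consider an orbit that remains within $\delta$ of $\mathcal S$. Below, $C$ denotes constants that are independent of $\delta$ and of the orbit. We have $\|\nu_n\|\le\delta$. Also $|\mu_{n+1}-\mu_n|\le C\delta$, because $\Phi$ is Lipschitz and fixes $\mathcal S$. There are two cases.

Suppose that some $\mu_k$ lies in one of the discs $B(\lambda,\varepsilon_\lambda)$. Take the maximal interval of times containing $k$ on which $|\mu_n-\lambda|<2\varepsilon_\lambda$. Summing \eqref{drift} gives $|\mu_n-\lambda|\le\varepsilon_\lambda+C\delta$ on this interval. For small $\delta$, the bound on single steps then forces the interval to contain all $n\ge0$. By Lemma \ref{lem:cone}, the initial state lies in a null set.

Otherwise $\mu_n\notin Y$ for all $n$. For small $\delta$, each $|\mu_n|$ is then within $\varepsilon$ of $E$. Since the steps are small, it is always within $\varepsilon$ of the same $a\in E$, and Step 2 applies. This proves (i).

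\medskip\noindent
\emph{Step 4: proof of (ii).} Suppose that $\|z_n^i\|\le\delta'\le1$ for all $i$ and all large $n$. By \eqref{res}, $|Pr_n^i|\le2\delta'$. So $Pz_n^i$ differs by $O(\delta')$ from $Pr_n^i/(1+\gamma_ib_0)$, and $P^\perp z_n^i$ differs by at most $\delta'$ from zero. It follows that
\[
\xi_{n+1}=T(b_0)\xi_n+O(\delta'),\qquad\tau_{n+1}=T_\infty\tau_n+O(\delta').
\]
Hence $\limsup\|\nu_n\|=O(\delta')$.

Let $\lambda_n^1$ be the multiplier of the first proximal step. Assumption \ref{ass2}(i) gives $P^\perp r_n^1=\eta_1\mu_n+O(\|\nu_n\|)$, whereas \eqref{res} gives $P^\perp r_n^1=\eta_1\lambda_n^1+O(\delta')$. Moreover $|\nabla\psi(\lambda_n^1)|\le2\delta'$, so $|\lambda_n^1|\le\frac34+\sqrt{\delta'}$ by \eqref{psi}. For a small enough $\delta'$, independent of the orbit, the state therefore eventually remains within $\delta$ of $\mathcal S$.

The initial state thus lies in $\bigcup_n\Phi^{-n}(Z)$, where $Z$ is the null set from (i). A regular $\Phi$ is a local diffeomorphism off a closed null set. So preimages of null sets are null, and the union is null.
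\end{proof}

\begin{lem}\label{lem:reg}
Let a fixed-parameter method satisfy Assumption \ref{ass2}.
\begin{itemize}
\item[(i)] If $m=1$, $\det T_\infty\ne0$ and $\det T\not\equiv0$, then the method is regular.
\item[(ii)] For $0<\omega\le1$, the relaxed method $(1-\omega)I+\omega\Phi$ satisfies Assumption \ref{ass2}. It is regular for all but countably many $\omega$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Assumption \ref{ass2}(i), the linear map $w\mapsto r^1$ is onto $\CC^2$. Let $\lambda(w)$ be the multiplier in \eqref{res}. By Lemma \ref{lem:ex}(iii), the sets $\{|\lambda(w)|<3/4\}$ and $\{|\lambda(w)|>3/4\}$ are open and connected, and their union has full measure. On each of them $\Phi$ is real analytic. So it suffices to find a point of each set with $\det D\Phi\ne0$.

At the states $(0,e'\mu)$ with $\mu\ge0$, we have $\sigma=0$, and $\lambda$ runs through $[0,1)$. There $D\Phi$ is block diagonal. Its $\xi$-block is $T(-1-2\lambda)\oplus T(-1+2\lambda)$, which is singular for only finitely many $\lambda$. Its $\tau$-block is continuous in $\lambda$ and equals $T_\infty\oplus T_\infty$ for $\lambda\le3/4$. Suitable points therefore exist on both sides of $\lambda=3/4$.

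(ii) Relaxation preserves the fixed points. It keeps the eigenvalue one and maps eigenvalues in $\DD$ into $\DD$, so Assumption \ref{ass2} persists. For each $w$, $\det((1-\omega)I+\omega D\Phi(w))$ is a nonzero polynomial in $\omega$ of degree at most $2(d+d')$. Thus each $w$ belongs to the singular sets of at most $2(d+d')$ values of $\omega$. Only countably many of these sets can have positive measure.
\end{proof}

\section{Applications}\label{Sec:Appl}

\subsection{Tuning of the step size}
\noindent
For the classical Davis--Yin iteration, we can determine the size of the remaining error up to an absolute constant.

\begin{thm}\label{thm3}
Apply \eqref{dc2} with $\kappa_n=1$ and any $\beta>0$ to \eqref{split}, for the example \eqref{ex} with $\rho=0$. Let $J(x_0)\ne0$, and put $M_N=\frac1N\sum_{n=1}^N\|y_{n+1}\|^2$. Then
\[
\frac38\,\frac{\beta^2}{1+3\beta}\le\liminf_{N\to\infty}M_N\le\limsup_{N\to\infty}M_N\le54\,\frac{\beta^2}{1+3\beta}.
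\]
\end{thm}

\begin{proof}
Here $\gamma=\beta/(1+3\beta)$, $\eta=\beta$, $s_{n+1}=\sigma_n$ and $\mu_{n+1}=\lambda_n$. Write $\av$ for the average over $1\le n\le N$. All sequences are bounded, including $\nabla\psi(\lambda_n)$ and hence $\psi(\lambda_n)$. So telescoping terms contribute $o(1)$. By \eqref{step} and \eqref{psi},
\begin{align*}
\gamma\big(|\sigma_n|^2+2\langle\lambda_n,\sigma_n^2\rangle\big)&=\langle s_{n+1}-s_n,s_{n+1}\rangle\ge\tfrac12\big(|s_{n+1}|^2-|s_n|^2\big),\\
\langle\lambda_n,\sigma_n^2\rangle+\tfrac34|\nabla\psi(\lambda_n)|&\le\beta\langle\mu_n-\mu_{n+1},\mu_{n+1}\rangle\le\tfrac\beta2\big(|\mu_n|^2-|\mu_{n+1}|^2\big).
\end{align*}
Averaging and combining these, we obtain
\begin{equation}\label{avg}
\av|\nabla\psi(\lambda_n)|\le\tfrac23M_N+o(1),\qquad\av|t_n|\ge\tfrac13M_N-o(1).
\end{equation}

For the lower bound, note that $\langle\sigma_n,s_n\rangle\le(1+\gamma)|\sigma_n|^2$ and $4\gamma(1+\gamma)\le16/9$. Lemma \ref{lem:gain} and \eqref{psi} give
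\[
\log\frac{J_n}{J_{n+1}}=\log R_1\le R_1-1\le-\gamma+\frac4{3\beta}|\nabla\psi(\lambda_n)|+\frac{16}{9\beta}|\sigma_n|^2 .
\]
Since $J_n$ is bounded, the average of the left side is at least $-o(1)$. By \eqref{avg}, $\gamma\le\frac8{3\beta}M_N+o(1)$.

For the upper bound, the convexity of $\psi$ gives, for $n\ge1$,
\begin{align*}
|t_n|^2/\beta&=\langle\mu_n-\mu_{n+1},\,s_{n+1}^2+\nabla\psi(\mu_{n+1})\rangle\\
&\le\langle\mu_n,s_n^2\rangle-\langle\mu_{n+1},s_{n+1}^2\rangle+\psi(\mu_n)-\psi(\mu_{n+1})+|s_{n+1}^2-s_n^2| .
\end{align*}
Since $|s_{n+1}-s_n|\le3\gamma|s_{n+1}|$, we get $\av|t_n|^2\le6\beta\gamma M_N+o(1)$. With \eqref{avg} and the Cauchy--Schwarz inequality, this yields $M_N^2/9\le6\beta\gamma M_N+o(1)$.
\end{proof}

\subsection{Algorithms with memory, inertia or an augmented Lagrangian}
\noindent
Besides \eqref{dc2}--\eqref{dc4}, we consider the inertial algorithm of \cite{Dixit},
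\begin{equation}\label{inert}
x_{n+1}=D_{\beta,\kappa}\big(x_n+\theta(x_n-x_{n-1})\big),
\end{equation}
and the Moreau envelope augmented Lagrangian method of \cite{Zeng} for the constraint $P^\perp z=0$:
\begin{equation}\label{meal}
\left\{\begin{array}{l}
z_n=\underset{z}{\rm argmin}\big\{\varphi(z)-\langle\mu_n,z\rangle+\frac\varrho2\|P^\perp z\|^2+\frac1{2\gamma}\|z-v_n\|^2\big\},\\
v_{n+1}=v_n+\alpha(z_n-v_n),\qquad\mu_{n+1}=\mu_n-\varrho P^\perp z_n .
\end{array}\right.
\end{equation}
In \eqref{dc3}, \eqref{dc4} and \eqref{inert}, $z_n$ denotes the output of $\prox_{\beta g}$ at step $n$.

\begin{cor}\label{cor2}
Consider the example \eqref{ex} and its splitting \eqref{split}, with any $\rho\ge0$. Let $\beta>0$ and $\kappa_n=\kappa\in(0,2)$. Each of the following algorithms satisfies $\limsup_n\|z_n\|>0$ for almost every initialization:
\begin{itemize}
\item[(i)] \eqref{dc2}; \eqref{dc3} with $\theta\ge0$; and \eqref{dc4} with $\alpha_n=\alpha\in[0,1)$;
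\item[(ii)] \eqref{inert} with $\theta\in[0,1)$;
\item[(iii)] \eqref{meal} with $\varrho>0$, $0<\gamma<1/3$ and $\alpha\in(0,2)\setminus\{1\}$.
\end{itemize}
\end{cor}

\begin{proof}
By Theorem \ref{thm2}, it suffices to check Assumption \ref{ass2} and the conditions of Lemma \ref{lem:reg}(i). We use the variables of Lemma \ref{lem:form}. Assumption \ref{ass2}(i) follows in each case by substitution.

On $(Q_{b,c})$, iteration \eqref{dc2} reads $s^+=s-\omega\gamma(bs+c)/(1+\gamma b)$, so its fixed points are the stationary points. We have $T_\infty=1$ and
\[
T(b)=a:=1-\frac{\omega\gamma b}{1+\gamma b},
\]
which lies in $(0,1)$ for small $b>0$. This settles \eqref{dc2}, and also the cases $\theta=0$ and $\alpha=0$.

At a fixed point of \eqref{dc3}, \eqref{dc4} or \eqref{inert} in the remaining cases, the two stored vectors coincide and are fixed by $D_{\beta,\kappa}$. This gives Assumption \ref{ass2}(ii). Put $\alpha=\theta/(1+\theta)$ for \eqref{dc3}, and let $\alpha'=1-\alpha$. The three matrices $T(b)$ are
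\[
\begin{pmatrix}a\alpha'&a\alpha\\a\alpha'^2&a\alpha\alpha'+\alpha\end{pmatrix},\qquad
\begin{pmatrix}a\alpha'&a\alpha\\\alpha&\alpha'\end{pmatrix},\qquad
\begin{pmatrix}a(1+\theta)&-a\theta\\1&0\end{pmatrix},
\]
and $T_\infty$ is obtained by setting $a=1$. For $0<a\le1$ the first two matrices have positive entries. They are stochastic for $a=1$ and have spectral radius less than one for $a<1$. The third has characteristic polynomial $X^2-a(1+\theta)X+a\theta$. Its roots are $1$ and $\theta$ for $a=1$, and lie in $\DD$ for $0<a<1$. So Assumption \ref{ass2}(iii) holds.

The determinants are $a\alpha\alpha'$, $a(1-2\alpha)$ and $a\theta$. Thus Lemma \ref{lem:reg}(i) applies, except to \eqref{dc4} with $\alpha=1/2$. In that case $u_{n+1}=D_{\beta,\kappa/2}(u_n)$, which has already been treated.

For \eqref{meal}, take $\xi=Pv$, $\tau=(P^\perp v,\mu)$ and $\eta=(\varrho+1/\gamma)^{-1}$. On $(Q_{b,c})$ the iteration is the one found for \eqref{dc2}, with $\alpha$ in place of $\omega$. Also $T_\infty=\operatorname{diag}(1-\alpha,1)$. All the conditions follow.
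\end{proof}

\subsection{A semidefinite program with a concave objective}
\noindent
The same mechanism appears when both proximal maps are projections. On $H=\CC^2\times\R$ let
\[
K=\{(s,t,r):|t-s^2|+|s|^2\le r\}.
\]
With $s=s_1+is_2$ and $t=t_1+it_2$, a Schur complement shows that this constraint is
\[
\begin{pmatrix}1/2&s_1&s_2\\s_1&r+t_1&t_2\\s_2&t_2&r-t_1\end{pmatrix}\succeq0 .
\]
Consider \eqref{dc1} with
\begin{equation}\label{sdp}
f=\iota_{\{t=0\}},\qquad g=\iota_K,\qquad h(s,t,r)=\tfrac32|s|^2-r .
\end{equation}
The point $(0,0,1)$ is strictly feasible. On the feasible set $p\ge r/4\ge|s|^2/2$, so $p$ is coercive and the origin is its only minimizer.

\begin{thm}\label{thm4}
Apply \eqref{vary} to \eqref{sdp}, with $\{\beta_n\}$ and $\{\kappa_n\}$ in compact subsets of $(0,\infty)$ and $(0,1)$. If $x_0=(s,t,r)$ satisfies $J(s,t)\neq0$, then $\|z_n-y_n\|$ does not tend to zero.
\end{thm}

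\begin{proof}
We drop the index $n$ and write $x=(s,-\beta\mu,r)$, $y=(s,0,r)$, $z=(\sigma,t,r')$ and $\gamma=\beta/(1+3\beta)$. The point $z$ is the projection of $((1+3\beta)s,\beta\mu,r-\beta)$ onto $K$.

The normal vectors to $K$ at $z$ have the form $(2\zeta\sigma-2\lambda\bar\sigma,\lambda,-\zeta)$ with $|\lambda|\le\zeta$. Moreover $\lambda=\zeta(t-\sigma^2)/|t-\sigma^2|$ if $t\ne\sigma^2$. Hence
\begin{equation}\label{sdpstep}
\sigma-s=\gamma\big((3-2\zeta)\sigma+2\lambda\bar\sigma\big),\qquad t=\beta(\mu-\lambda),\qquad r'-r=\beta(\zeta-1).
\end{equation}
With $s^\epsilon$ and $\mu^\epsilon$ defined as before, the next pair $(s,\mu)$ is $(s^{1-\kappa},\mu^{1-\kappa})$.

Choose $|u|=1$ such that $\lambda$ and $t-\sigma^2$ are nonnegative multiples of $u$. Lemma \ref{lem:id} gives $J(s^\epsilon,\mu^\epsilon)=F_\epsilon J(\sigma,u)$, where $F_\epsilon$ is the bracket in that lemma for
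\[
A=1-\epsilon\gamma(3-2\zeta),\quad B=2\epsilon\gamma|\lambda|,\quad k=|\lambda|+\epsilon|t-\sigma^2|/\beta,\quad c=\epsilon/\beta .
\]
We have $A-B\ge1-3\gamma>0$. So either $F_\epsilon>0$ for all $\epsilon\in(0,1]$, or $\lambda=t-\sigma^2=0$ and $F_1=0$. Since $\kappa_n<1$, it follows that $J_n=J(s_n,\mu_n)\ne0$ for all $n$.

Suppose that $z_n-y_n\to0$. Then $\zeta_n\to1$, $t_n\to0$ and $\sigma_n-s_n\to0$. For each $n$, either $\sigma_n^2=t_n$ or $|\lambda_n|=\zeta_n$. In the second case \eqref{sdpstep} gives
\[
|\sigma_n-s_n|\ge\gamma_n\big(2\zeta_n-|3-2\zeta_n|\big)|\sigma_n| .
\]
Therefore $\sigma_n\to0$ and $s_n\to0$. Since $\mu_n=\lambda_n+t_n/\beta_n$ is bounded, $J_n\to0$.

The same two cases show that $\lambda_n\ne0$ for large $n$, and that $|t_n-\sigma_n^2|/|\lambda_n|\to0$. Thus $F_\epsilon/|\lambda_n|=Q_\epsilon+o(1)$, uniformly in $\epsilon$. The bounds $Q_1\le1$ and $Q_{1-\kappa}-Q_1\ge\kappa\gamma$ hold for any value of $|\lambda|$. Hence $|J_{n+1}|\ge(1+\kappa_n\gamma_n/2)|J_n|$ for all large $n$. This contradicts $J_n\to0$.
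\end{proof}

\section{Final Remarks}\label{Sec:Final}
\noindent
For $2\rho>L$, the algorithms \eqref{dc2}--\eqref{dc4} converge at every step size \cite{Chuang,Yao}. For $2\rho<L$, we have given one program on which they fail, from almost every starting point, for every admissible choice of constant parameters. Strong convexity of the objective, the usual constraint qualification, semialgebraic data and bounded iterates do not rescue \eqref{dc2}. A convergence theorem for two nonsmooth terms must therefore assume more structure, or use a method outside the classes treated here, for instance one with vanishing step sizes.

Our results have limits. The examples have more than one multiplier, and we make no claim about generic programs or about averages of the iterates. Theorem \ref{thm2} does not cover varying memory weights such as $\alpha_n=1/(n+1)$, which is used in the experiments of \cite{Yao}. We also do not know whether regularity can be dropped from Theorem \ref{thm2}(ii), or whether a similar example exists with $f$ and $g$ both finite and $p$ strongly convex on the whole space.

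\end{document}
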